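\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{\Omega}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\Hk}{\mathcal{H}_k(\Omega)}
\newcommand{\Ht}{\mathcal{H}_{\tilde{k}}(\tilde{\Omega})}

\title{Stability of convergence rates:\\ A leave-one-out proof for kernel interpolation on subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k$ be a strictly positive definite kernel on $\Omega\subset\R^d$ with $k(x,x)\le 1$. Wenzel, Santin and Haasdonk showed that an algebraic or exponential decay of the worst-case uniform interpolation error on $\Omega$ is inherited by the weak $P$-greedy algorithm on every infinite subset $\Ot\subset\Omega$. Only the prefactor and, in the exponential case, the constant in the exponent change.

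In this paper we give a short and self-contained proof of this theorem, including its explicit constants. We compute the trace of one projection in a Lagrange basis and then expand one kernel determinant in two orders. The proof needs no singular values, no low-rank approximation theorem and no recursion for the errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^d$ be a set and let $k:\Omega\times\Omega\to\R$ be a \textit{strictly positive definite kernel}. This means that the kernel matrix $A_X:=(k(x,y))_{x,y\in X}$ is symmetric and positive definite for every nonempty finite $X\subset\Omega$. As in \citep{wenzel2022}, the kernel is normalized throughout by
\[
k(x,x)\le 1\qquad\forall x\in\Omega .
\]
Its \textit{Reproducing Kernel Hilbert Space} $\Hk$ contains the functions $k(\cdot,x)$, and $f(x)=\langle f,k(\cdot,x)\rangle$ for all $f\in\Hk$ and $x\in\Omega$. Norms and inner products without a subscript are those of $\Hk$, and $L^\infty$ norms are pointwise suprema.

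For a finite set $X\subset\Omega$ let $V(X):=\operatorname{span}\{k(\cdot,x),\,x\in X\}$, with $V(\emptyset)=\{0\}$. A function is orthogonal to $V(X)$ exactly if it vanishes on $X$. Hence the orthogonal projection $\Pi_{V(X)}f$ interpolates $f$ on $X$. The error is measured by the \textit{power function}
\begin{equation}\label{eq:power}
P_X(x):=\|k(\cdot,x)-\Pi_{V(X)}k(\cdot,x)\|
=\sup_{0\ne f\in\Hk}\frac{|(f-\Pi_{V(X)}f)(x)|}{\|f\|}.
\end{equation}
The two expressions agree because $(f-\Pi_{V(X)}f)(x)=\langle f,k(\cdot,x)-\Pi_{V(X)}k(\cdot,x)\rangle$. The first one shows that $P_X\le1$, that $P_X$ does not increase when $X$ is enlarged, and that $P_X(x)=0$ exactly for $x\in X$.

Suppose that there are sets $X_n\subset\Omega$ of $n$ points for which $\|P_{X_n}\|_{L^\infty(\Omega)}$ decays like $n^{-\alpha}$ or like $e^{-cn^\alpha}$. The main theorem of \citet[Section 4.2]{wenzel2022} states that greedily chosen points in any infinite subset $\Ot\subset\Omega$ then achieve a decay of the same type on $\Ot$, with the same $\alpha$ and with explicit constants. Rates known on a cube therefore carry over to subdomains with cusps or other irregular boundaries.

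We prove this theorem from the following observation. The product of the power function values that one meets while building up a set point by point does not depend on the order of the points. In the greedy order, every factor is large. On the other hand, a trace computation shows that every finite set has a point at which the power function of the remaining points is small. Removing such points one after another produces an order in which every factor is small. Comparing the two orders gives both rates.

Section~\ref{sec:background} fixes the notation and discusses earlier proofs. Section~\ref{sec:analysis} contains the two steps of the argument. In Section~\ref{sec:domains} we insert the decay rates and obtain the main result, Theorem~\ref{th:main}. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Fix an infinite subset $\Ot\subset\Omega$ and let $\tilde k$ be the restriction of $k$ to $\Ot\times\Ot$. We write $\Ht$, $\tilde V(X)$ and $\tilde P_X$ for the objects of Section~\ref{sec:intro} that belong to $\tilde k$.

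\subsection{Greedy kernel interpolation}

Let $\gamma\in(0,1]$. The \textit{weak $P$-greedy algorithm} on $\Ot$ starts from $\Xt_0:=\emptyset$ and sets $\Xt_{n+1}:=\Xt_n\cup\{x_{n+1}\}$, where $x_{n+1}\in\Ot$ satisfies
\begin{equation}\label{eq:greedy}
\tilde P_{\Xt_n}(x_{n+1})\ge\gamma\,\sigma_n,\qquad
\sigma_n:=\|\tilde P_{\Xt_n}\|_{L^\infty(\Ot)} .
\end{equation}
Our results hold for every sequence that obeys this rule. Since $\Ot$ is infinite, we have $1\ge\sigma_0\ge\sigma_1\ge\dots$ and $\sigma_n>0$ for all $n$. In particular, the selected points are pairwise distinct.

\subsection{Determinants and restriction of the domain}

For a finite set $Z\subset\Omega$ put $D(Z):=\sqrt{\det A_Z}$, with $D(\emptyset):=1$. This number does not depend on an ordering of $Z$. We recall the classical ``base times height'' formula, which also settles the passage from $\Omega$ to $\Ot$.

\begin{lemma}\label{lem:det}
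For finite $Z\subset\Omega$ and $x\in\Omega\setminus Z$ we have
\begin{equation}\label{eq:det}
D(Z\cup\{x\})=D(Z)\,P_Z(x).
\end{equation}
In particular, $\tilde P_Z=P_Z$ on $\Ot$ whenever $Z\subset\Ot$.
\end{lemma}

\begin{proof}
The matrix $A_{Z\cup\{x\}}$ is the Gram matrix of the functions $k(\cdot,z)$, $z\in Z\cup\{x\}$. Subtracting $\Pi_{V(Z)}k(\cdot,x)$ from $k(\cdot,x)$ preserves its determinant and makes it block diagonal, with blocks $A_Z$ and $P_Z(x)^2$. This gives Eq.~\eqref{eq:det}. For $Z\subset\Ot$, both power functions vanish on $Z$, and on $\Ot\setminus Z$ both equal $D(Z\cup\{x\})/D(Z)$.
\end{proof}

\subsection{Related work}

That the weak greedy algorithm in a Hilbert space inherits decay rates from the Kolmogorov widths $d_n$ was shown by \citet{binev2011} and \citet{devore2013}. \citet{santin2017} applied this to $P$-greedy interpolation. The proof in \citep{wenzel2022} adapts the argument of \citet{devore2013} to a subset. That argument estimates blocks of the Gram--Schmidt matrix by Hadamard's inequality and the inequality of arithmetic and geometric means. It then extracts the algebraic rate from the recursion $\sigma_{4s}\le\sqrt2\gamma^{-1}\sqrt{\sigma_{2s}d_s}$ by considering a smallest counterexample.

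A second line of work avoids the recursion by bounding the whole Gram determinant at once. \citet{li2024} bound it by entropy numbers, and \citet{gilles2026} bounds it by the singular values of a given matrix. Their hypotheses therefore differ from the one considered here. Gilles also points out that determinant bounds pass to subdomains.

The simplest earlier proof from decaying widths that we know is due to \citet[Section 4.1.1]{dusson2026}. It is written for Wasserstein barycenters, and their Remark 4.4 notes that it also gives the Hilbert space rates with different constants. They write the determinant as a product of squared singular values and bound the tail sums of these by the Eckart--Young--Mirsky theorem. From the tail sums they pass to the individual singular values, which they then multiply.

We share with this second line of work the lower bound on the determinant by the greedy errors, the concluding use of $n!\ge(n/e)^n$, and the resulting linear dependence on $\gamma^{-1}$. The simplification concerns the upper bound on the determinant, which is the substantial part of all these proofs. We obtain it by applying Eq.~\eqref{eq:det} a second time, so that no spectral theory is involved.

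The closest precursor of our Lemma~\ref{lem:loo} is in \citet{neumayer2026}. They prove that good point sets exist by maximizing the determinant, which extends \citep[Theorem 4.1]{binev2011}, and they do not treat greedy points in that paper. Their Eq.~(2.13) is a lower bound on the trace of an inverse Gram matrix, derived from the Eckart--Young--Mirsky theorem and the inequality of arithmetic and harmonic means. It implies our Eq.~\eqref{eq:remove} with $\|P_X\|_{L^\infty(\Omega)}$ in place of $P_X(z)$, so the factor $N/(N-m)$ is theirs. What we add is a direct proof by the trace of a projection, and the observation that repeated use of the estimate controls the greedy algorithm.

Two further ingredients are known. The relation between the norm of a Lagrange function and a power function can be found, e.g., in \citep{schaback2023}. Removing elements one at a time is a familiar device in subset selection for matrices \citep{avron2013}. None of the cited results is assumed below.

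\section{Analysis of the greedy algorithm by removal of points}\label{sec:analysis}

\subsection{A leave-one-out inequality}

The following lemma compares two point sets, which need not be related in any way.

\begin{lemma}\label{lem:loo}
Let $X,Z\subset\Omega$ be finite sets with $|X|\le m<N=|Z|$. Then
\begin{equation}\label{eq:loo}
N-m\le\sum_{z\in Z}\frac{P_X(z)}{P_{Z\setminus\{z\}}(z)} .
\end{equation}
In particular, there is a point $z\in Z$ with
\begin{equation}\label{eq:remove}
P_{Z\setminus\{z\}}(z)\le\frac{N}{N-m}\,P_X(z).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in Z$, the function $r_z:=k(\cdot,z)-\Pi_{V(Z\setminus\{z\})}k(\cdot,z)$ vanishes on $Z\setminus\{z\}$ and has the value $\langle r_z,k(\cdot,z)\rangle=\|r_z\|^2$ at $z$. So the functions $\ell_z:=r_z/\|r_z\|^2$ form the Lagrange basis of $V(Z)$, and $\|\ell_z\|=1/P_{Z\setminus\{z\}}(z)$. The coordinates of a function in this basis are its values on $Z$.

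The space $U:=\{u\in V(Z):u|_X=0\}$ has dimension at least $N-m$. Every $u\in U$ has $\Pi_{V(X)}u=0$, so $|u(z)|\le P_X(z)\|u\|$ by Eq.~\eqref{eq:power}. We compute the trace of the orthogonal projection $\Pi_U:V(Z)\to V(Z)$ in the Lagrange basis and use $\|\Pi_U\ell_z\|\le\|\ell_z\|$:
\[
N-m\le\dim U=\operatorname{tr}\Pi_U=\sum_{z\in Z}(\Pi_U\ell_z)(z)\le\sum_{z\in Z}P_X(z)\,\|\ell_z\| .
\]
This is Eq.~\eqref{eq:loo}. One of its $N$ summands is at least $(N-m)/N$, which gives Eq.~\eqref{eq:remove}.
\end{proof}

\subsection{One determinant in two orders}

Let $X_0=\emptyset,X_1,X_2,\ldots\subset\Omega$ be arbitrary sets with $|X_m|\le m$, and put
\[
\varepsilon_m:=\|P_{X_m}\|_{L^\infty(\Omega)}\le1 .
\]

\begin{theorem}\label{th:product}
For every $n\ge1$ and all integers $m_1,\dots,m_n$ with $0\le m_j\le j$, the errors of the weak $P$-greedy algorithm on $\Ot$ satisfy
\begin{equation}\label{eq:product}
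(\gamma\sigma_n)^n\le\gamma^n\sigma_1\cdots\sigma_n\le\prod_{j=1}^n\frac{j+1}{j+1-m_j}\,\varepsilon_{m_j}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is the monotonicity of $(\sigma_j)$. For the second, fix $x\in\Ot\setminus\Xt_n$ and let $Z:=\Xt_n\cup\{x\}$. Adding the points in the order $x_1,\dots,x_n,x$, we get from Lemma~\ref{lem:det} and Eq.~\eqref{eq:greedy}
\[
D(Z)\ge\gamma^n\sigma_0\cdots\sigma_{n-1}\,\tilde P_{\Xt_n}(x).
\]
Now we remove points from $Z$. For $j=n,n-1,\dots,1$, apply Lemma~\ref{lem:loo} to the $j+1$ points that are left and to $X=X_{m_j}$, and remove a point that satisfies Eq.~\eqref{eq:remove}. In the end a single point $z\in\Ot$ remains, and $D(\{z\})=\sqrt{k(z,z)}\le\sigma_0$. By Eq.~\eqref{eq:det},
\[
D(Z)\le\sigma_0\prod_{j=1}^n\frac{j+1}{j+1-m_j}\,\varepsilon_{m_j}.
\]
Combine the two bounds, cancel $\sigma_0>0$ and take the supremum over $x$.
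\end{proof}

\section{Kernel interpolation on arbitrary infinite subsets}\label{sec:domains}

\subsection{Main result}

The two cases of the theorem of \citet{wenzel2022} correspond to two choices of the integers $m_j$.

\begin{theorem}\label{th:main}
Let $k$ be a strictly positive definite kernel on $\Omega\subset\R^d$ with $k(x,x)\le1$, and let $\Ot\subset\Omega$ be infinite. Let $(\Xt_n)$ be generated by the weak $P$-greedy algorithm on $\Ot$ with parameter $\gamma\in(0,1]$. Let $X_n\subset\Omega$, $n\ge1$, be sets of at most $n$ points, not necessarily nested, and let $\alpha,c_0,C_0>0$.
\begin{enumerate}
\item (Algebraic decay) If
\[
\|f-\Pi_{V(X_n)}f\|_{L^\infty(\Omega)}\le C_0n^{-\alpha}\|f\|_{\Hk}
\]
for all $f\in\Hk$ and $n\ge1$, then
\[
\|f-\Pi_{\tilde V(\Xt_n)}f\|_{L^\infty(\Ot)}\le C_1n^{-\alpha}\|f\|_{\Ht}
\]
for all $f\in\Ht$ and $n\ge1$, where $C_1:=2(2e)^\alpha\gamma^{-1}C_0$.

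\item (Exponential decay) If
\[
\|f-\Pi_{V(X_n)}f\|_{L^\infty(\Omega)}\le C_0e^{-c_0n^\alpha}\|f\|_{\Hk}
\]
for all $f\in\Hk$ and $n\ge1$, then
\[
\|f-\Pi_{\tilde V(\Xt_n)}f\|_{L^\infty(\Ot)}\le\sqrt{2\tilde C_0}\,\gamma^{-1}e^{-c_1n^\alpha}\|f\|_{\Ht}
\]
for all $f\in\Ht$ and $n\ge1$, where $\tilde C_0:=\max\{1,C_0\}$ and $c_1:=2^{-(2+\alpha)}c_0$.
\end{enumerate}
\end{theorem}

This contains the original statement. In the first case the constant there is $2^{5\alpha+1}\gamma^{-2}C_0$, which is larger than $C_1$ because $2e<2^5$ and $\gamma\le1$. In the second case the constants are the same, and the bound is stated there for $n\ge2$.

\begin{proof}
By Eq.~\eqref{eq:power}, applied to $k$ and to $\tilde k$, the assumptions are bounds on $\varepsilon_n$ and the claims are bounds on $\sigma_n$.

1. Choose $m_j:=\lceil j/2\rceil$. Since $j/2\le m_j\le(j+1)/2$, the $j$-th factor in Eq.~\eqref{eq:product} is at most $2C_0(j/2)^{-\alpha}$. With $n!\ge(n/e)^n$ we obtain
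\[
\gamma\sigma_n\le2^{1+\alpha}C_0\,(n!)^{-\alpha/n}\le2(2e)^\alpha C_0\,n^{-\alpha}.
\]

2. Let $m:=\lceil n/2\rceil$, and choose $m_j:=0$ for $j<m$ and $m_j:=m$ for $j\ge m$. The factors with $j<m$ equal $\varepsilon_0\le1$, so Eq.~\eqref{eq:product} gives
\begin{equation}\label{eq:direct}
(\gamma\sigma_n)^n\le\prod_{j=m}^n\frac{j+1}{j+1-m}\,\varepsilon_m
=\binom{n+1}{m}\varepsilon_m^{\,n+1-m}\le\bigl(2\sqrt{\varepsilon_m}\,\bigr)^n .
\end{equation}
The last step uses $\binom{n+1}{m}=\binom{n}{m-1}+\binom{n}{m}\le2^n$, together with $\varepsilon_m\le1$ and $n+1-m\ge n/2$. Since $\sigma_n\le1$ and $m\ge n/2$, it follows that
\[
\sigma_n\le\sqrt{\sigma_n}\le\sqrt{2/\gamma}\;\varepsilon_m^{1/4}
\le\sqrt{2/\gamma}\;C_0^{1/4}e^{-\frac{c_0}{4}(n/2)^\alpha}
\le\sqrt{2\tilde C_0}\,\gamma^{-1}e^{-c_1n^\alpha}.\qedhere
\]
\end{proof}

\subsection{Further consequences of the proof}

We keep the assumptions on $k$, $\Ot$ and $(\Xt_n)$ from Theorem~\ref{th:main}.

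\subsubsection{A logarithmic factor in the exponent}

Eq.~\eqref{eq:direct} uses no decay assumption. It says that $\sigma_n\le2\gamma^{-1}\varepsilon_{\lceil n/2\rceil}^{1/2}$, which is a variant of \citep[Corollary 3.3(i)]{devore2013}. Suppose now that $\varepsilon_n\le C_0e^{-c_0\log(n)n^\alpha}$ for all $n\ge1$. For $n\ge4$ we have $\log\lceil n/2\rceil\ge\frac12\log n$, and the last display of the proof turns into
\[
\sigma_n\le\sqrt{2\tilde C_0}\,\gamma^{-1}\exp\bigl(-2^{-(3+\alpha)}c_0\log(n)\,n^\alpha\bigr).
\]
This is the estimate that \citet[Appendix A]{wenzel2022} use for the Gaussian kernel.

\subsubsection{Kolmogorov widths}

In Lemma~\ref{lem:loo}, the space $V(X)$ can be replaced by any subspace $Y\subset\Hk$ of dimension at most $m$, and $P_X(z)$ by $\operatorname{dist}(k(\cdot,z),Y)$. Indeed, $U:=V(Z)\cap Y^\perp$ has dimension at least $N-m$, and its elements satisfy $|u(z)|\le\operatorname{dist}(k(\cdot,z),Y)\|u\|$. Moreover, the proof of Theorem~\ref{th:product} applies the lemma only to sets $Z\subset\Ot$. Taking the infimum over $Y$ in each factor shows that Eq.~\eqref{eq:product} remains true if $\varepsilon_m$ is replaced by the Kolmogorov width
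\[
d_m:=\inf_{\dim Y\le m}\ \sup_{x\in\Ot}\ \operatorname{dist}(k(\cdot,x),Y)\le\varepsilon_m .
\]
Hence the conclusions of Theorem~\ref{th:main} already hold if $d_n\le C_0n^{-\alpha}$, respectively $d_n\le C_0e^{-c_0n^\alpha}$, for all $n\ge1$.

\section{Conclusion}\label{sec:conclusion}

For normalized strictly positive definite kernels, we derived the stability of algebraic and exponential convergence rates on infinite subsets from two elementary facts. The trace of a projection equals its rank, and a Gram determinant does not depend on the order of the vectors. They give the single product estimate in Eq.~\eqref{eq:product}. Both cases of the theorem follow from it by substitution, for all $n\ge1$ and with constants at least as good as the original ones.

\end{document}
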